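\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,a4wide,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{exam}[theorem]{\bf Example}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\H{{\mathbb H}}
\def\qi{{\bf i}}
\def\qj{{\bf j}}
\def\qk{{\bf k}}
\def\diag{\mathrm{diag}}
\def\ind{\mathrm{ind}}
\def\tr{\mathrm{tr}}
\def\dist{\mathrm{dist}}
\newcommand{\proof}{\par{\it Proof}. \ignorespaces}
\newcommand{\eop}{\ $\blacksquare$\par\medskip}

\title{Localization and counting theorems for the left eigenvalues of quaternionic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The Ostrowski and Brauer type theorems for the left eigenvalues of a quaternionic matrix are
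strengthened to counting theorems. In a connected component of either inclusion set that contains $k$
diagonal entries, the left eigenvalues have total topological index $k$. Hence such a component contains
a left eigenvalue, and for almost every matrix it contains at least $k$. An isolated Ostrowski ball
contains exactly one. Limits to further improvement are also proved. If the order of the matrix is
unrestricted, a component of $k\ge2$ balls can contain any positive number of left eigenvalues, and all
the left eigenvalues in an arbitrarily long chain of balls can lie at one end of it. A Brauer type
component with a single diagonal entry can contain three left eigenvalues.
\end{abstract}

\section{Introduction}\label{s1}
This paper studies how the left eigenvalues of a quaternionic matrix are distributed among the components
of an inclusion set. For a complex matrix, Gerschgorin's theorem has two parts: the discs cover the
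spectrum, and a component made of $k$ discs contains exactly $k$ eigenvalues \cite{ger,vbook}. Zhang
\cite{z07} proved the first part for left eigenvalues, and a Brauer type theorem was given in \cite{wzcl}.
For $A=(a_{ij})\in M_n(\H)$ and $\gamma\in[0,1]$, put
\[
r_i(A):=\sum_{j\ne i}|a_{ij}|,\qquad c_i(A):=\sum_{j\ne i}|a_{ji}|,\qquad
\rho_i=\rho_i(A):=r_i(A)^{\gamma}c_i(A)^{1-\gamma}.
\]
The Ostrowski and Brauer type theorems of Ahmad and Ali \cite[Theorems 3.3 and 3.8]{aa} place all the left
eigenvalues of $A$ in each of the sets
\begin{eqnarray*}
T(A)&:=&\bigcup_i T_i(A),\qquad T_i(A):=\{z\in\H:|z-a_{ii}|\le\rho_i\},\\
K(A)&:=&\bigcup_{i\ne j}\{z\in\H:|z-a_{ii}|\,|z-a_{jj}|\le\rho_i\rho_j\}.
\end{eqnarray*}
Inclusions of this kind continue to be applied, for instance to zeros of polynomials \cite{jqd}. They do
not say that a given component contains any left eigenvalue, and we know of no analogue of the second part
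of Gerschgorin's theorem for left eigenvalues.

The complex proof follows $n$ eigenvalues along a path of matrices, and this is not possible here. A
$2\times2$ matrix has one, two or infinitely many left eigenvalues \cite{hs}, and the computations of Sebek
\cite{seb} exhibit more than $n$ isolated ones. The closest earlier results are global. Wood \cite{wood}
proved that a left eigenvalue exists, using the class of $zI-A$ on a large sphere in $\pi_3(GL_n(\H))$.
Mac\'ias-Virg\'os and Pereira-S\'aez \cite{mp} computed degrees of characteristic maps for $n=2,3$.

In the first part of the paper we localize Wood's idea to an integer index, which equals $\pm1$ at a
nondegenerate left eigenvalue. Our main result, Theorem \ref{main}, adds the following to the theorems of
Ahmad and Ali, with no further hypothesis on $A$.
\begin{itemize}
\item A component of $T(A)$ or $K(A)$ containing $k$ diagonal entries has index $k$. It therefore contains
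a left eigenvalue. For almost every $A$ the number of its left eigenvalues is one of $k,k+2,k+4,\dots$.
\item A ball $T_i(A)$ that is disjoint from the others contains exactly one left eigenvalue. In
particular, a matrix with $n$ disjoint balls has exactly $n$ left eigenvalues.
\end{itemize}
The second statement needs a separate argument, because indices can be negative. The index formula
extends to connected boundaries that avoid the smallest inclusion set determined by the diagonal and the
off-diagonal moduli. For complex matrices that set was found by Levinger and Varga \cite{lv}; its
quaternionic form follows easily from a theorem of Camion and Hoffman \cite{ch}.

In the second part we show what cannot be added to these statements. Uniqueness fails for $K(A)$, already
when $n=3$. For every $k\ge2$, a component of $k$ balls can contain any positive number of left
eigenvalues. Finally, the main result gives a left eigenvalue within $(2k-1)\rho$ of each centre of such a
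component, where $\rho$ is its largest radius, and for even $k$ we show that $2k-1$ cannot be replaced by
a number less than $k-1$. In the last two results the order $n$ may be much larger than $k$.

Section \ref{s2} fixes the notation and recalls three known theorems. Section \ref{s3} proves the inclusion
and counting theorems, with a short counterpart for right eigenvalues. Section \ref{s4} treats sharpness,
and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}
{\bf Notation:} We identify the quaternions $\H$ with $\R^4$, oriented by $1,\qi,\qj,\qk$, and $\C$ with
$\R+\R\qi$. The real part of $q$ is $\Re(q)$, and $y^H$ is the conjugate transpose of $y$. For a matrix or
vector $B$ we write $|B|:=(|b_{ij}|)$, and inequalities between real matrices are entrywise. The matrix
units are $E_{ij}$. Throughout, $n\ge2$, $\gamma\in[0,1]$ and $0^0=1$. Diagonal entries and balls are
counted with repetition. A map on $\H$ is called polynomial if its real coordinates are polynomials in the
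four real coordinates of the variable.

\begin{definition}
The set of left eigenvalues of $A\in M_n(\H)$ is
$\Lambda_l(A):=\{\lambda\in\H:\lambda I-A\mbox{ is singular}\}$. A left eigenvalue $\lambda$ is
nondegenerate if $\lambda I-A$ has rank $n-1$ and the real linear map
\[
J_\lambda:\H\to\H,\qquad J_\lambda(h):=y^Hhx,
\]
is invertible, where $x,y\ne0$ satisfy $(\lambda I-A)x=0$ and $y^H(\lambda I-A)=0$.
\end{definition}
The vectors $x,y$ are unique up to right scalar factors. Multiplication by a nonzero quaternion preserves
orientation, so the sign of $\det J_\lambda$ does not depend on their choice.

\begin{definition}
Let $\pi$ be a permutation of $\{1,\dots,n\}$. A nonnegative matrix $M=(m_{ij})$ is $\pi$-dominant if there
are $w_1,\dots,w_n>0$ such that
\[
m_{i\pi(i)}w_{\pi(i)}>\sum_{j\ne\pi(i)}m_{ij}w_j,\qquad 1\le i\le n.
\]
It is dominant if this holds for the identity permutation.
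\end{definition}

\begin{definition}
For $A\in M_n(\H)$, let $\Omega(A)$ be the set of $B\in M_n(\H)$ with $b_{ii}=a_{ii}$ for all $i$ and
$|B|=|A|$. Put
\begin{eqnarray*}
\Gamma(A)&:=&\{z\in\H:|zI-A|\mbox{ is not dominant}\},\\
\Sigma(A)&:=&\{z\in\H:|zI-A|\mbox{ is not $\pi$-dominant for any }\pi\}.
\end{eqnarray*}
\end{definition}
The set $\Gamma(A)$ is the analogue of Varga's minimal Gerschgorin set \cite{v65}, and it contains every
$a_{ii}$. The sets $\Sigma(A),\Gamma(A),K(A),T(A)$ are closed and semialgebraic, so each has finitely many
components \cite[Chapter 2]{bcr}. We shall use the following results.

\begin{theorem}{\rm (Ostrowski \cite{ost})}\label{ost}
If $B\in M_n(\C)$ is singular, then $|b_{ii}|\,|b_{jj}|\le\rho_i(B)\rho_j(B)$ for some $i\ne j$.
\end{theorem}

\begin{theorem}{\rm (Camion and Hoffman \cite{ch})}\label{cam}
Let $M$ be a nonnegative square matrix. Every complex matrix $B$ with $|B|=M$ is invertible if and only if
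$M$ is $\pi$-dominant for some $\pi$.
\end{theorem}

\begin{theorem}{\rm (\L ojasiewicz inequality \cite[Corollary 2.6.7]{bcr})}\label{loj}
Let $f,g$ be continuous real semialgebraic functions on a compact semialgebraic set, with
$f^{-1}(0)\subseteq g^{-1}(0)$. Then $|f|\ge c|g|^\nu$ for some $c>0$ and some integer $\nu\ge1$.
\end{theorem}

\section{Distribution of the eigenvalues among the components of inclusion sets}\label{s3}
We begin with two facts about dominance.

\begin{lemma}\label{dom}
{\rm (a)} If $B\in M_n(\H)$ and $|B|$ is $\pi$-dominant, then $B$ is invertible, and $\pi$ is unique.

{\rm (b)} Let $M$ have off-diagonal entries $|a_{ij}|$ and diagonal entries $\delta_i\ge0$. If
$\delta_i\delta_j>\rho_i(A)\rho_j(A)$ for all $i\ne j$, then $M$ is dominant.
\end{lemma}
\proof (a) Suppose that $Bx=0$ with $x\ne0$, and choose $i$ so that $|x_{\pi(i)}|/w_{\pi(i)}$ is maximal.
The $i$-th equation gives $|b_{i\pi(i)}|w_{\pi(i)}\le\sum_{j\ne\pi(i)}|b_{ij}|w_j$, a contradiction. Also,
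$\pi$-dominance implies $\prod_i|b_{i\pi(i)}|>\prod_i|b_{i\sigma(i)}|$ for all $\sigma\ne\pi$, which
determines $\pi$.

(b) All $\delta_i$ are positive. Write $M=\Delta+E$ with $\Delta=\diag(\delta_i)$, and let $\mu$ be the
spectral radius of $\Delta^{-1}E$. If $\mu\ge1$, then $\Delta-E/\mu$ is singular by the Perron--Frobenius
theorem, contrary to Theorem \ref{ost}. So $\mu<1$, and $w:=\sum_{h\ge0}(\Delta^{-1}E)^h[1,\dots,1]^T$ is a
positive vector with $\Delta w>Ew$.\eop

\begin{theorem}\label{incl}
Let $A\in M_n(\H)$. Then
\[
\Lambda_l(A)\subseteq\bigcup_{B\in\Omega(A)}\Lambda_l(B)=\Sigma(A)\subseteq\Gamma(A)\subseteq K(A)\subseteq T(A).
\]
\end{theorem}
\proof For $B\in\Omega(A)$ we have $|zI-B|=|zI-A|$, so $\Lambda_l(B)\subseteq\Sigma(A)$ by Lemma
\ref{dom}(a). Conversely, let $z\in\Sigma(A)$. Theorem \ref{cam} gives a singular complex matrix with moduli
$|zI-A|$. Multiplying its rows on the left by unit quaternions, we obtain a singular matrix $Z$ with the same
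moduli and with diagonal entries $z-a_{ii}$. Then $B:=zI-Z\in\Omega(A)$ and $z\in\Lambda_l(B)$.

The inclusion $\Gamma(A)\subseteq K(A)$ is Lemma \ref{dom}(b), and the remaining ones are immediate.\eop

\begin{remark}{\rm
The set $\Gamma(A)$ is unchanged by positive diagonal similarities, so it also lies in all the weighted
Ostrowski and Brauer type sets of \cite{aa}. The proofs of \cite[Theorems 3.3 and 3.8]{aa} multiply a row
estimate by a column estimate, although these are known only at possibly different indices. Theorem
\ref{incl} establishes both statements without that step.}
\end{remark}

Next we define the index. On $GL_n(\H)$ let $\theta:=g^{-1}dg$, and consider the Cartan $3$-form
\[
\omega:=-\frac1{12\pi^2}\,\Re\,\tr(\theta\wedge\theta\wedge\theta).
\]
Since $\Re\,\tr(XY)=\Re\,\tr(YX)$, the form $\omega$ is invariant under $g\mapsto PgQ$ for constant
invertible $P,Q$. The same identity gives $\Re\,\tr\,\theta^4=-\Re\,\tr\,\theta^4=0$. As $d\theta=-\theta^2$
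implies $d(\theta^3)=-\theta^4$, the form $\omega$ is closed.

\begin{definition}
Let $F:\H\to M_n(\H)$ be smooth and invertible on the boundary of a bounded open set $U$. Choose
$\chi\in C_c^\infty(U)$ equal to $1$ near the compact set $Z_F:=\{z\in U:F(z)\mbox{ is singular}\}$, and put
\[
\ind(F,U):=-\int_{U\setminus Z_F} d\chi\wedge F^*\omega .
\]
For $F(z)=zI-A$ we write $\ind(A,U)$. If $C\subset U$ is compact and
$\overline U\cap\Lambda_l(A)\subseteq C$, we call this number the index $\ind(A,C)$ of $C$.
\end{definition}
Two choices of $\chi$ differ by a function with compact support in $U\setminus Z_F$, so they give the same
value by Stokes' theorem. It follows that the index is $0$ when $Z_F$ is empty, that it is additive over
disjoint open subsets covering $Z_F$, and that $\ind(A,C)$ does not depend on $U$.

\begin{lemma}\label{ind}
{\rm (a)} If $F_t$, $0\le t\le1$, is a smooth family of maps that are invertible on $\partial U$, then
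$\ind(F_0,U)=\ind(F_1,U)$.

{\rm (b)} If $F=P\,\diag(f_1,\dots,f_n)\,Q$ is invertible on $\partial U$, with $P,Q$ constant, then
$\ind(F,U)$ is the sum of the Brouwer degrees $\deg(f_i,U,0)$.
\end{lemma}
\proof (a) The set $Z:=\bigcup_tZ_{F_t}$ is a compact subset of $U$. Take $\chi=1$ near $Z$. On
$U\setminus Z$ the maps $F_0,F_1$ into $GL_n(\H)$ are homotopic, so $F_1^*\omega-F_0^*\omega$ is exact there.
Since $d\chi$ has compact support in $U\setminus Z$, Stokes' theorem gives the result.

(b) We have $F^*\omega=\sum_if_i^*\omega_1$, where $\omega_1$ is the same form on $\H\setminus\{0\}$. Write
$q=ru$ with $r>0$ and $|u|=1$, and let $u^{-1}du=\theta_1\qi+\theta_2\qj+\theta_3\qk$. Then
$q^{-1}dq=dr/r+u^{-1}du$ and $\Re\,(q^{-1}dq)^3=-6\,\theta_1\wedge\theta_2\wedge\theta_3$. The unit sphere has
volume $2\pi^2$, so $\omega_1$ is the radial pullback of its normalized volume form. Let $D\subset U$ be a
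compact smooth domain with the support of $\chi$ in its interior. Stokes' theorem for
$(1-\chi)f_i^*\omega_1$ gives $-\int d\chi\wedge f_i^*\omega_1=\int_{\partial D}f_i^*\omega_1$, which is
Kronecker's integral for the degree.\eop

The following proposition shows that the index is a signed count of left eigenvalues.

\begin{proposition}\label{gen}
{\rm (a)} A nondegenerate left eigenvalue $\lambda$ is isolated, and its index is the sign of
$\det J_\lambda$.

{\rm (b)} For Lebesgue almost every $A\in M_n(\H)$, all left eigenvalues are nondegenerate.

{\rm (c)} The number $\ind(A,U)$ is always an integer.
\end{proposition}
\proof (a) Choose invertible $P,Q$ with $P(\lambda I-A)Q=\diag(0,I_{n-1})$. We may take $y^H$ to be the
first row of $P$ and $x$ the first column of $Q$. Then
\[
P((\lambda+h)I-A)Q=\begin{bmatrix}J_\lambda(h)&O(|h|)\\O(|h|)&I+O(|h|)\end{bmatrix}.
\]
Multiply the three $O(|h|)$ terms by $t\in[0,1]$. The Schur complement of the lower block is
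$J_\lambda(h)+O(|h|^2)$, uniformly in $t$, and is nonzero for small $h\ne0$. Thus $\lambda$ is isolated, and
by Lemma \ref{ind} its index is the degree of $J_\lambda$.

(b) Near $\diag(0_r,I_{n-r})$, the matrices of rank $n-r$ are given by the vanishing of an $r\times r$
Schur complement. Hence the matrices of rank $n-r$ form a submanifold $S_r$ of real codimension $4r^2$. At a
point of $S_1$ with null vectors $x,y^H$, the tangent space is $\{X:y^HXx=0\}$. The map
$(A,z)\mapsto zI-A$ is a submersion. By the parametric transversality theorem, $z\mapsto zI-A$ is
transversal to every $S_r$ for almost every $A$. It then misses $S_r$ for $r\ge2$, and transversality to
$S_1$ says that each $J_\lambda$ is onto.

(c) By Lemma \ref{ind}(a), a small change of $A$ does not change $\ind(A,U)$. Apply (b) and (a).\eop

\begin{theorem}\label{count}
Let $A\in M_n(\H)$, let $U\subset\H$ be a nonempty bounded open set, and let $\pi$ be a permutation such
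that $|zI-A|$ is $\pi$-dominant for all $z\in\partial U$. Then
\[
\ind(A,U)=\#\{i:\pi(i)=i,\ a_{ii}\in U\}.
\]
Such a permutation exists whenever $\partial U$ is connected and disjoint from $\Sigma(A)$.
\end{theorem}
\proof Obtain $F_t(z)$ from $zI-A$ by multiplying the entries outside the positions $(i,\pi(i))$ by
$t\in[0,1]$. On $\partial U$ the matrix $|F_t(z)|$ is $\pi$-dominant, so $F_t(z)$ is invertible. The map
$F_0$ is $\diag(f_1,\dots,f_n)$ times a permutation matrix, where $f_i(z)=z-a_{ii}$ if $\pi(i)=i$, and $f_i$
is a nonzero constant otherwise. Lemma \ref{ind} gives the formula. The last assertion holds because the
sets $\{z:|zI-A|\mbox{ is $\pi$-dominant}\}$ are open, are disjoint by Lemma \ref{dom}(a), and cover
$\H\setminus\Sigma(A)$.\eop

A set of index $1$ may contain several left eigenvalues; see Example \ref{ex1}. We obtain uniqueness from a
scalar majorant. Fixed point iterations for isolated discs of complex matrices were studied by Varga
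\cite{v64}.

\begin{theorem}\label{uniq}
Let $A\in M_n(\H)$, fix $i$, and put $d_j:=|a_{jj}-a_{ii}|$ for $j\ne i$. Let $0<t<\min_{j\ne i}d_j$. Suppose
that $|A|$ becomes dominant when its $i$-th diagonal entry is replaced by $t$ and its other diagonal entries
by $d_j-t$. Then the ball $|z-a_{ii}|\le t$ contains exactly one left eigenvalue of $A$, and this eigenvalue
is nondegenerate.
\end{theorem}
\proof We may assume that $i=1$. Write $A=\begin{bmatrix}a&b\\c&D\end{bmatrix}$ with $a=a_{11}$. Let $E$ be
the off-diagonal part of $|D|$, and put $\Delta_s:=\diag(d_j-s)_{j\ge2}$. By hypothesis there is a vector
$w>0$ with
\begin{equation}\label{e1}
|b|w<t,\qquad |c|+Ew<\Delta_tw .
\end{equation}
Hence $\Delta_s^{-1}E$ has spectral radius less than $1$ for $0\le s\le t$, and
\[
W(s):=(\Delta_s-E)^{-1}=\sum_{h\ge0}(\Delta_s^{-1}E)^h\Delta_s^{-1}\ge0 .
\]
If $|z-a|\le s\le t$, then $|z-a_{jj}|\ge d_j-s$. Comparing Neumann series term by term, we see that $zI-D$
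is invertible and
\begin{equation}\label{e2}
|(zI-D)^{-1}|\le W(s).
\end{equation}
The left eigenvalues in the ball are therefore the fixed points of $f(z):=a+b(zI-D)^{-1}c$.

Put $\psi(s):=|b|W(s)|c|$. Then $\psi'=|b|W^2|c|\ge0$ and $\psi''=2|b|W^3|c|\ge0$. By (\ref{e1}) we have
$W(t)|c|\le w$, so $\psi(t)<t$. Since $\psi(0)\ge0$, there is a largest $s_*\in[0,t)$ with
$\psi(s_*)\ge s_*$, and $\psi(s_*)=s_*$. By convexity,
\[
\kappa:=\psi'(s_*)\le\frac{\psi(t)-s_*}{t-s_*}<1 .
\]
By (\ref{e2}), $|f(z)-a|\le\psi(|z-a|)$. So every fixed point with $|z-a|\le t$ lies in the ball
$|z-a|\le s_*$, and $f$ maps this smaller ball into itself. For $z,z'$ in it,
\[
|f(z)-f(z')|=|b(zI-D)^{-1}(z'-z)(z'I-D)^{-1}c|\le\kappa|z-z'| .
\]
By the contraction principle there is exactly one fixed point $\lambda$. The matrix $\lambda I-A$ has rank
$n-1$. Taking null vectors with first entry $1$, we get
\[
J_\lambda(h)=h+b(\lambda I-D)^{-1}h(\lambda I-D)^{-1}c .
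\]
Thus $|J_\lambda(h)-h|\le\kappa|h|$, and $J_\lambda$ is invertible.\eop

We can now prove the main result.

\begin{theorem}{\rm (Ostrowski and Brauer type counting theorem)}\label{main}
Let $A\in M_n(\H)$ and $\gamma\in[0,1]$, and let $S$ be one of $T(A)$, $K(A)$, $\Gamma(A)$. Then
$\Lambda_l(A)\subseteq S$. If a component $C$ of $S$ contains exactly $k$ diagonal entries of $A$, then the
following hold.
\begin{itemize}
\item[{\rm (a)}] $\ind(A,C)=k$. In particular, $C$ contains a left eigenvalue if $k\ge1$, and $k\ge1$ always
holds for $S=T(A)$ and $S=K(A)$.
\item[{\rm (b)}] If the left eigenvalues in $C$ are nondegenerate, as they are for almost every $A$, then
there are exactly $k+2\nu$ of them, where $\nu$ is the number of those with $\det J_\lambda<0$.
\item[{\rm (c)}] If $S=T(A)$ and $k=1$, then $C$ contains exactly one left eigenvalue, and it is
nondegenerate.
\end{itemize}
\end{theorem}
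\proof The inclusion is part of Theorem \ref{incl}.

(a) As $S$ is compact and has finitely many components, there is a bounded open set $U\supset C$ with
$\overline U\cap S=C$. Its boundary misses $\Gamma(A)$, and the diagonal entries in $U$ are those in $C$.
Apply Theorem \ref{count} with the identity permutation. Every component of $T(A)$ contains a centre. A point
of one of the ovals forming $K(A)$ lies in a real affine plane through the two foci, and every component of a
planar Cassini oval contains a focus. So every component of $K(A)$ also contains a diagonal entry.

(b) This follows from (a), Proposition \ref{gen} and the additivity of the index.

(c) Here $C=T_i(A)$ for some $i$, and $d_j>\rho_i+\rho_j$ for all $j\ne i$. Choose $t>\rho_i$ with
$d_j-t>\rho_j$ for all $j\ne i$. By Lemma \ref{dom}(b), Theorem \ref{uniq} applies. The ball
$|z-a_{ii}|\le t$ meets $T(A)$ exactly in $C$, and the result follows.\eop

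\begin{corollary}
If the balls $T_1(A),\dots,T_n(A)$ are pairwise disjoint for some $\gamma\in[0,1]$, then $A$ has exactly $n$
left eigenvalues, one in each ball.
\end{corollary}

\begin{corollary}\label{near}
Let $C$ be a component of $T(A)$ made of $k$ balls of radius at most $\rho$. Then
$\dist(a_{ii},\Lambda_l(A))\le(2k-1)\rho$ for every $a_{ii}\in C$.
\end{corollary}
\proof By Theorem \ref{main}(a), some ball of $C$ contains a left eigenvalue. It is joined to $T_i(A)$ by a
chain of at most $k$ balls in which consecutive centres are at most $2\rho$ apart.\eop

The counterpart for right eigenvalues is easier, since the classical continuity argument applies. Write
$A=A_1+A_2\qj$ with $A_1,A_2$ complex. The eigenvalues of the complex adjoint matrix
$\begin{bmatrix}A_1&A_2\\-\overline{A_2}&\overline{A_1}\end{bmatrix}$ form $n$ conjugate pairs. Their
representatives in the closed upper half-plane $\C^+$ are the $n$ standard eigenvalues, and the right
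eigenvalues are the quaternions similar to them \cite{z97}. Let $\alpha_i\in\C^+$ be similar to $a_{ii}$, and
obtain $\widetilde A$ from $A$ by replacing each $a_{ii}$ by $\alpha_i$. The next result extends
\cite[Theorem 7]{z07}, and it does not need the real diagonal assumed in \cite[Theorems 3.4 and 3.11]{aa}.

\begin{proposition}
Let $S$ be one of $T(\widetilde A)$, $K(\widetilde A)$, $\Gamma(\widetilde A)$. The standard eigenvalues of
$A$ lie in $S\cap\C^+$. A component of this set containing $k$ of the $\alpha_i$ contains exactly $k$ of
them, counted with multiplicity.
\end{proposition}
\proof Obtain $A(t)$ from $A$ by multiplying the off-diagonal entries by $t\in[0,1]$. Let $A(t)x=x\mu$ with
$x\ne0$ and $\mu\in\C^+$. Similar quaternions have equal real parts and imaginary parts of equal length, so
$|q\mu q^{-1}-a_{ii}|\ge|\mu-\alpha_i|$ for $q\ne0$. Hence
\[
|\mu-\alpha_i|\,|x_i|\le|x_i\mu-a_{ii}x_i|\le\sum_{j\ne i}|a_{ij}|\,|x_j|,\qquad1\le i\le n.
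\]
As in Lemma \ref{dom}(a), the matrix $|\mu I-\widetilde A|$ is not dominant, so $\mu\in S$. The multiset of
standard eigenvalues of $A(t)$ is continuous in $t$. The number in each component is therefore constant,
and at $t=0$ they are the $\alpha_i$.\eop

\section{Sharpness of the counting theorem}\label{s4}
For a complex matrix, a component of the Brauer set with one diagonal entry contains exactly one
eigenvalue. The first example shows that Theorem \ref{main}(c) does not extend to $K(A)$.

\begin{exam}\label{ex1}{\rm
Let $\gamma=1$ and
\[
A=\begin{bmatrix}2&18\qj&19\qi\\-\frac23\qj&12&0\\\frac1{19}\qi&0&-1\end{bmatrix}.
\]
For the pairs $(i,j)=(1,2),(1,3),(2,3)$, the products $\rho_i\rho_j$ are $74/3$, $37/19$, $2/57$. The
products $|z-a_{ii}|\,|z-a_{jj}|$ are larger at $z=-1/20$, where they are $24.7025$, $1.9475$, $11.4475$, and
at $z=7$, where they are $25$, $40$, $40$. As the diagonal is real, $K(A)$ misses the hyperplanes
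$\Re(z)=-1/20$ and $\Re(z)=7$. Every component contains a diagonal entry, so exactly one component $C$ lies
between them, and its only diagonal entry is $2$.

For $z\in\C\setminus\{12,-1\}$, the Schur complement of the lower $2\times2$ block of $zI-A$ is
\[
z-2+\frac{12}{12-\overline z}+\frac1{z+1}=\frac{12z^2-z|z|^2+|z|^2+\overline z}{(z+1)(12-\overline z)} .
\]
This vanishes at $0$. For nonreal $z$ with real part $u$, the numerator is real exactly when $|z|^2=24u-1$,
and then it equals $11-262u$. Thus $C$ contains the three left eigenvalues $0$ and
$(11\pm\sqrt{403}\,\qi)/262$.}
\end{exam}

The second example shows that $k=0$ occurs for $\Gamma(A)$. It uses the fact that, in dimension at least
three, a product of distances can have a positive local minimum; see \cite{bcd}.

\begin{exam}{\rm
Let $A=\diag(\qi,-\qi,\qj,-\qj,\qk,-\qk)+E_{12}+E_{23}+\dots+E_{56}+E_{61}$. Then
$\Gamma(A)=\{z:\prod_i|z-a_{ii}|\le1\}$. For $z=z_0+z_1\qi+z_2\qj+z_3\qk$ and $s=|z|^2$,
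\[
\prod_{i=1}^6|z-a_{ii}|^2=\prod_{l=1}^3\left((1+s)^2-4z_l^2\right)\ge(1+s)^4(1-s)^2 .
\]
The right side exceeds $1$ for $0<s\le1/2$. So $\{0\}$ is a component of $\Gamma(A)$ without a diagonal
entry. Since $a_{66}\cdots a_{11}=1$, the point $0$ is a left eigenvalue, and its index is $0$. If $a_{61}$ is
changed to $-1$, the set $\Gamma(A)$ stays the same, but this component contains no left eigenvalue.}
\end{exam}

The remaining constructions use a group of small, distant balls to produce a polynomial perturbation. The
device is the usual linearization of noncommutative polynomials by Schur complements. Fix a real number $R$.
Call $G:\H\setminus\{R\}\to M_k(\H)$ {\em $\delta$-realizable} if
\[
G(z)=X((z-R)I-Z)^{-1}Y,
\]
where $Z$ is strictly upper triangular and the moduli of all the entries of $X,Y,Z$ have sum at most
$\delta$. Taking direct sums of the matrices $Z$ shows that the sum of a $\delta$-realizable and a
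$\delta'$-realizable map is $(\delta+\delta')$-realizable. Given such a map $G$ and $B\in M_k(\H)$, put
\begin{equation}\label{real}
A:=\begin{bmatrix}B&X\\Y&RI+Z\end{bmatrix}.
\end{equation}
A point $z\ne R$ is a left eigenvalue of $A$ if and only if $zI-B-G(z)$ is singular. The first $k$ deleted
row and column sums of $A$ exceed those of $B$ by at most $\delta$. The other balls of $A$ have centre $R$
and radius at most $\delta$.

\begin{lemma}\label{lin}
Let $Q:\H\to M_k(\H)$ be polynomial, let $d>\deg Q$ be an integer, and let $\delta>0$. Then
$\varepsilon|z-R|^{-2d}Q(z)$ is $\delta$-realizable for all sufficiently small $\varepsilon>0$.
\end{lemma}
\proof Put $w:=(z-R)^{-1}$. Since $z=R+\overline w/|w|^2$, the map $|w|^{2d}Q(z)$ is polynomial in $w$ with
no constant term. We have $\Re(w)=(w-\qi w\qi-\qj w\qj-\qk w\qk)/4$, and the other coordinates of $w$ are
$\Re(-\qi w)$, $\Re(-\qj w)$, $\Re(-\qk w)$. Hence $|w|^{2d}Q(z)$ is a finite sum of terms
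$q_0wq_1w\cdots wq_eE_{ab}$ with $e\ge1$ and $q_l\in\H$.

For one such term let $\eta:=\varepsilon^{1/(e+1)}$. Take $Z$ of order $e$, and let the only nonzero entries
of $X,Z,Y$ be $X_{a1}=\eta q_0$, $Z_{l,l+1}=\eta q_l$ for $1\le l<e$, and $Y_{eb}=\eta q_e$. Since
$((z-R)I-Z)^{-1}=\sum_{h\ge0}(wZ)^hw$, these matrices realize $\varepsilon$ times the term. Their entries
tend to $0$ with $\varepsilon$.\eop

We first show that $k=1$ is the only case in which the number of balls restricts the number of left
eigenvalues, apart from forcing it to be positive.

\begin{theorem}\label{any}
Let $k\ge2$ and $N\in\{1,2,\dots\}\cup\{\infty\}$. There is a quaternionic matrix $A$, of some order
$n\ge k$, such that for every $\gamma\in[0,1]$ the set $T(A)$ has a component made of $k$ balls that contains
exactly $N$ left eigenvalues.
\end{theorem}
\proof For $N=1$ take the nilpotent Jordan block of order $k$. Now let $k=2$ and
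$B=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The left eigenvalues of $B$ are the solutions of $z^2=-1$, which
gives $N=\infty$.

For $2\le N<\infty$, choose distinct solutions $z_1=\qi$, $z_2=-\qi$, $z_3,\dots,z_N$ of $z^2=-1$. Put
$f(z):=\prod_l|z-z_l|^2$, $R:=4$ and $\tau(z):=\varepsilon|z-4|^{-2(2N+1)}$. By Lemma \ref{lin},
$G:=\tau f\qi E_{12}$ is $1$-realizable for small $\varepsilon>0$. The first two balls of the matrix
(\ref{real}) form a component, which contains $\{|z|\le1\}$ and lies in $\{|z|\le2\}$. Its left eigenvalues
are the solutions in it of
\[
z^2+1=\tau(z)f(z)\qi .
\]
Each $z_l$ is a solution. Let $z$ be any other solution with $|z|\le2$. Then $f(z)\ne0$, so $z$ commutes with
$\qi$, that is, $z\in\C$. Hence $|z^2+1|=|z-\qi|\,|z+\qi|$ and
\[
0<|z^2+1|\le\varepsilon\,9^{N-2}|z^2+1|^2\le5\varepsilon\,9^{N-2}|z^2+1|,
\]
which is impossible for small $\varepsilon$.

For $k>2$ and $N\ge2$, take the direct sum of the matrix just found with $\qi I_{k-2}$. This adds $k-2$ balls
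to the component and no new left eigenvalue.\eop

Finally, we show that the left eigenvalues need not be spread over a component. We start from a chain of
tangent $2$-spheres of left eigenvalues. One perturbation reduces each sphere to its two poles, and a second
removes every pole except the last.

\begin{theorem}\label{chain}
Let $m\ge1$ and $0<\delta\le1$. There is a quaternionic matrix $A$, of some order $n>2m$, with the following
properties for every $\gamma\in[0,1]$.
\begin{itemize}
\item[{\rm (a)}] The first $2m$ balls have centres $2\qi,2\qi,4\qi,4\qi,\dots,2m\qi,2m\qi$ and radii in
$[1,1+\delta]$, and they form a component $C$ of $T(A)$. The other balls have centre $2m+4$ and radius at
most $\delta$.
\item[{\rm (b)}] Every left eigenvalue in $C$ lies within $\delta$ of $(2m+1)\qi$.
\end{itemize}
In particular, $\dist(a_{11},\Lambda_l(A))\ge2m-1-\delta$. So for even $k$ the factor $2k-1$ in Corollary
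\ref{near} cannot be replaced by a number less than $k-1$.
\end{theorem}
\proof Put $R:=2m+4$ and $p_l:=(2l+1)\qi$ for $0\le l\le m$. Write $z=\xi+t\qi+v\qj$ with $\xi,t\in\R$ and
$v\in\C$. For $1\le l\le m$ define the polynomial maps
\[
t_l:=t-2l,\qquad\zeta_l:=(-1)^lv^{m+l}\,\overline v^{\,m+1-l},\qquad
V_l:=-|v|^2\Re(\zeta_l)\,\qi+\big(t_l\Re(\zeta_l)+\qi\,\Im(\zeta_l)\big)v\qj .
\]
Here $\Im$ is the imaginary part of a complex number. Note that
\begin{equation}\label{e3}
|\zeta_l|=|v|^{2m+1},\qquad\zeta_{l+1}\overline v=-\zeta_lv,\qquad\overline{\zeta_1}v=-|v|^{2m+2}.
\end{equation}
By Lemma \ref{lin} we can fix $\tau(z)=\varepsilon|z-R|^{-2d}>0$ such that
$G_1:=-\tau\sum_lV_lE_{2l-1,2l}$ is $(\delta/3)$-realizable. For $z\ne R$ put
\[
\varphi_l:=(z-2l\qi)^2+1+\tau V_l,\qquad
\Phi:=\varphi_m\,\qj\,\varphi_{m-1}\,\qj\cdots\qj\,\varphi_1 .
\]
Then $\varphi_l=e_l+f_l\qi+h_l\qj$, where $e_l,f_l\in\R$ and $h_l\in\C$ are given by
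\begin{equation}\label{e4}
e_l=\xi^2+1-t_l^2-|v|^2,\quad f_l=2\xi t_l-\tau|v|^2\Re(\zeta_l),\quad
h_l=2\xi v+\tau\big(t_l\Re(\zeta_l)+\qi\,\Im(\zeta_l)\big)v .
\end{equation}

{\bf Step 1:} {\em The zeros of $\varphi_l$ are $p_{l-1}$ and $p_l$.} Both points are zeros. Conversely, let
$\varphi_l(z)=0$. Then $t_l\qi+v\qj\ne0$, because $e_l=0$. The imaginary part of $\varphi_l$ is
$2\xi(t_l\qi+v\qj)+\tau V_l$, and $V_l$ is orthogonal to $t_l\qi+v\qj$ in $\R^4$. So $\xi=0$ and $V_l=0$. If
$v\ne0$, then $V_l=0$ forces $\zeta_l=0$, contrary to (\ref{e3}). Hence $v=0$ and $t_l=\pm1$.

\medskip
For $0\le l<m$ let $D_l:=\{z:|z-p_l|\le1/4\}$. Put $\Theta_0:=\varphi_1$ and $u_0:=-\qj$, and put
$\Theta_l:=\varphi_{l+1}\,\qj\,\varphi_l$ and $u_l:=\qj$ for $1\le l<m$.

{\bf Step 2:} {\em For $z\in D_l$, the value $\Theta_l(z)$ lies on the ray $[0,\infty)u_l$ only if $z=p_l$.}
By Step 1, $\Theta_l$ vanishes in $D_l$ only at $p_l$. It remains to exclude positive multiples of $u_l$.
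Write $t=2l+1+s$, so that $|s|,|v|\le1/4$, $t_l=s+1$ and $t_{l+1}=s-1$.

Let $l\ge1$, and suppose that $\Theta_l(z)$ is a positive multiple of $\qj$. Then
$\varphi_l=-\kappa\,\qj\,\overline{\varphi_{l+1}}\,\qj$ for some $\kappa>0$, that is,
\begin{equation}\label{e5}
e_l=\kappa e_{l+1},\qquad f_l=\kappa f_{l+1},\qquad h_l+\kappa\overline{h_{l+1}}=0 .
\end{equation}
The second equation reads
$2\xi\big(1+s+\kappa(1-s)\big)=\tau|v|^2\big(\Re(\zeta_l)-\kappa\Re(\zeta_{l+1})\big)$. It gives
\begin{equation}\label{e6}
|\xi|\le\tau|v|^{2m+3}.
\end{equation}
By (\ref{e4}) and (\ref{e6}), both $|h_l-\tau\zeta_lv|$ and $|h_{l+1}+\tau\overline{\zeta_{l+1}}v|$ are at most
\begin{equation}\label{e7}
\tau|v|^{2m+2}(2|v|^2+|s|)\le\tfrac38\,\tau|v|^{2m+2}.
\end{equation}
By (\ref{e3}), both $h_l$ and $\overline{h_{l+1}}$ are thus within $\frac38\tau|v|^{2m+2}$ of $\tau\zeta_lv$,
a number of modulus $\tau|v|^{2m+2}$. The third equation of (\ref{e5}) forces $v=0$, and then $\xi=0$ by
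(\ref{e6}). The first equation becomes $s\big(2+s+\kappa(2-s)\big)=0$, so $s=0$. Hence $z=p_l$ and
$\Theta_l(z)=0$, a contradiction.

Let $l=0$, and suppose that $\varphi_1(z)=-\kappa\qj$ with $\kappa>0$. Then $f_1=0$, which again gives
(\ref{e6}), so the bound (\ref{e7}) holds for $|h_1+\tau\overline{\zeta_1}v|$. By (\ref{e3}),
$\Re(h_1)\ge\frac58\tau|v|^{2m+2}\ge0$. This contradicts $h_1=-\kappa$.

\medskip
{\bf Step 3:} {\em There are a polynomial map $g:\H\to\H$ and $\eta_0>0$ such that $\Phi(z)\ne\eta g(z)$
whenever $0<\eta<\eta_0$, $|z|\le2m+2$ and $|z-p_m|\ge\delta$.} For $0\le l<m$ write $\Phi=L_l\Theta_lM_l$,
where $L_l$ and $M_l$ are the products of the remaining factors. By Step 1 they have no zeros on $D_l$. The
coordinates of $\Theta_l$ are rational functions without poles on $D_l$. By Step 2 and Theorem \ref{loj},
there are $c>0$ and $\nu\ge1$ with
\[
\dist\big(\Theta_l(z),[0,\infty)u_l\big)\ge c|z-p_l|^\nu,\qquad z\in D_l,\quad0\le l<m.
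\]
By Hermite interpolation, choose a polynomial map $g$ whose derivatives of order less than $\nu$ at $p_l$
agree with those of $L_lu_lM_l$, for each $l<m$. Then for some $c'>0$,
\[
|L_l^{-1}gM_l^{-1}-u_l|\le c'|z-p_l|^\nu,\qquad z\in D_l,\quad0\le l<m.
\]
Suppose that $\Phi(z)=\eta g(z)$ with $z\in D_l$ and $0<\eta<c/c'$. Then
\[
c|z-p_l|^\nu\le|\Theta_l(z)-\eta u_l|\le\eta c'|z-p_l|^\nu .
\]
So $z=p_l$ and $\Theta_l(p_l)=\eta u_l$, which is false. On the rest of the set
$\{|z|\le2m+2,\ |z-p_m|\ge\delta\}$, the function $|\Phi|$ has a positive lower bound by Step 1, and $g$ is
bounded. A sufficiently small $\eta_0$ therefore works.

\medskip
{\bf Step 4:} {\em Construction of the matrix.} Put $\beta:=\delta/3$ and
\[
B:=\bigoplus_{l=1}^m\begin{bmatrix}2l\qi&-1\\1&2l\qi\end{bmatrix}-\beta\,\qj\sum_{l=1}^{m-1}E_{2l-1,2l+2}.
\]
By Lemma \ref{lin}, choose $\sigma(z)=\varepsilon'|z-R|^{-2d'}$ with $0<\varepsilon'<\eta_0$ such that
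$G_2:=\sigma gE_{2m-1,2}$ is $(\delta/3)$-realizable. Let $A$ be the matrix (\ref{real}) for $G=G_1+G_2$. Its
first $2m$ deleted row and column sums lie in $[1,1+\delta]$. The corresponding balls have a connected union
contained in $\{|z|\le2m+2\}$, and the other balls lie within $\delta$ of $R$. This proves (a).

For $z\in C$, the system $(zI-B-G(z))x=0$ is equivalent to
\[
x_{2l-1}=(z-2l\qi)x_{2l}\quad(l\le m),\qquad
x_{2l+2}=\beta^{-1}\qj\,\varphi_lx_{2l}\quad(l<m),\qquad
\varphi_mx_{2m}=\sigma gx_2 .
\]
A solution is determined by $x_2$. A nonzero one exists exactly when $\Phi(z)=\beta^{m-1}\sigma(z)g(z)$.
Since $|z-R|\ge2$ on $C$, we have $0<\beta^{m-1}\sigma(z)<\eta_0$, and (b) follows from Step 3.

The bound for $\dist(a_{11},\Lambda_l(A))$ follows from (a), (b) and Theorem \ref{incl}. Letting $\delta\to0$
gives the last assertion.\eop

\section{Conclusion}\label{s5}
We have strengthened the Ostrowski and Brauer type inclusions for left eigenvalues to a counting theorem. The
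index of a component is the number of diagonal entries in it, and an isolated Ostrowski ball contains
exactly one left eigenvalue. For two or more balls the signed count cannot be replaced by an ordinary count,
and the same is true of a Brauer type component with one diagonal entry. For even $k$ and unrestricted order,
the best factor in Corollary \ref{near} lies between $k-1$ and $2k-1$. We have not determined this factor, nor
the least order for which Theorem \ref{chain} holds.

\begin{thebibliography}{99}

\bibitem{aa} Sk.~S. Ahmad and I.~Ali.
\newblock Localization theorems for matrices and bounds for the zeros of polynomials over a quaternion
division algebra.
\newblock arXiv:1502.08014, 2015.

\bibitem{bcd} I.~Bauer, F.~Catanese, and A.~J. Di~Scala.
\newblock Higher dimensional lemniscates: the geometry of $r$ particles in $n$-space with logarithmic
potentials.
\newblock {\em Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 17, 2017.

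\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, Berlin, 1998.

\bibitem{ch} P.~Camion and A.~J. Hoffman.
\newblock On the nonsingularity of complex matrices.
\newblock {\em Pacific J. Math.}, 17:211--214, 1966.

\bibitem{ger} S.~Ger\v{s}gorin.
\newblock \"Uber die Abgrenzung der Eigenwerte einer Matrix.
\newblock {\em Izv. Akad. Nauk SSSR}, pages 749--754, 1931.

\bibitem{hs} L.~Huang and W.~So.
\newblock On left eigenvalues of a quaternionic matrix.
\newblock {\em Linear Algebra Appl.}, 323:105--116, 2001.

\bibitem{jqd} O.~Jan, I.~Qasim, and N.~A. Dar.
\newblock Bounds for the zeros of quaternionic polynomials via matrix methods.
\newblock arXiv:2604.11222, 2026.

\bibitem{lv} B.~W. Levinger and R.~S. Varga.
\newblock Minimal Gerschgorin sets II.
\newblock {\em Pacific J. Math.}, 17:199--210, 1966.

\bibitem{mp} E.~Mac\'ias-Virg\'os and M.~J. Pereira-S\'aez.
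\newblock A topological approach to left eigenvalues of quaternionic matrices.
\newblock {\em Linear Multilinear Algebra}, 62:139--158, 2014.

\bibitem{ost} A.~M. Ostrowski.
\newblock \"Uber das Nichtverschwinden einer Klasse von Determinanten und die Lokalisierung der
charakteristischen Wurzeln von Matrizen.
\newblock {\em Compositio Math.}, 9:209--226, 1951.

\bibitem{seb} M.~Sebek.
\newblock Computing left eigenvalues of quaternion matrices.
\newblock arXiv:2603.00018, 2026.

\bibitem{v64} R.~S. Varga.
\newblock On smallest isolated Gerschgorin disks for eigenvalues.
\newblock {\em Numer. Math.}, 6:366--376, 1964.

\bibitem{v65} R.~S. Varga.
\newblock Minimal Gerschgorin sets.
\newblock {\em Pacific J. Math.}, 15:719--729, 1965.

\bibitem{vbook} R.~S. Varga.
\newblock {\em Ger\v{s}gorin and His Circles}.
\newblock Springer, Berlin, 2004.

\bibitem{wood} R.~M.~W. Wood.
\newblock Quaternionic eigenvalues.
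\newblock {\em Bull. London Math. Soc.}, 17:137--138, 1985.

\bibitem{wzcl} J.~Wu, L.~Zou, X.~Chen, and S.~Li.
\newblock The estimation of eigenvalues of sum, difference, and tensor product of matrices over quaternion
division algebra.
\newblock {\em Linear Algebra Appl.}, 428:3023--3033, 2008.

\bibitem{z97} F.~Zhang.
\newblock Quaternions and matrices of quaternions.
\newblock {\em Linear Algebra Appl.}, 251:21--57, 1997.

\bibitem{z07} F.~Zhang.
\newblock Ger\v{s}gorin type theorems for quaternionic matrices.
\newblock {\em Linear Algebra Appl.}, 424:139--153, 2007.

\end{thebibliography}
\end{document}
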